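# Limiting Dynamics of Damped Fletcher–Reeves Methods with Accurate Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method of Li, Fang and Cao damps the Fletcher–Reeves parameter by a factor that is nearly a constant θ ∈ (0,1). We determine the limiting behavior of such methods on C² functions. Suppose that the iterates converge, that the line search errors tend to zero, and that the curvature along the steps is bounded away from zero. The last condition is automatic if the limiting Hessian is positive definite. Then either the gradients decay superlinearly, or the method turns into a heavy-ball iteration whose coefficients are explicit functions of θ and two Hessian eigenvalues. An approximate version holds for small fixed strong Wolfe constants. With exact local searches, the two eigenvalues are the extreme ones for a set of starting points of density one at any nondegenerate minimizer with nonscalar Hessian. At a minimizer that is an isolated stationary point with nonzero singular Hessian, an open set of starting points leads exactly to the heavy-ball edge of stability. In a narrow curved valley, under nondegeneracy conditions, the iterates follow an explicit gradient flow. All these results come from a new monotone quantity.

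**Keywords:** *unconstrained optimization, conjugate gradient method, strong Wolfe line search, Akaike's theorem, heavy-ball method, edge of stability.*

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in R^n, \tag{1}$$
where $f$ is of class $C^2$ with gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$
Li, Fang and Cao [1] take
$$\beta_{k+1}=\frac{(\mu-\lambda)\|g_{k+1}\|^2}{(1+\mu)\|g_k\|^2-\mu g_k^Td_k},\qquad 0\le\lambda<\mu, \tag{3}$$
and prove $\liminf\|g_k\|=0$ for strong Wolfe searches with $\sigma<1/2$. For exact searches, (3) is the Fletcher–Reeves parameter multiplied by $\theta=(\mu-\lambda)/(1+2\mu)$. Efficiency is examined in [1] only by experiment. We ask what an individual run of such a method eventually does.

Global convergence for Fletcher–Reeves and smaller parameters goes back to Al-Baali [2] and Gilbert and Nocedal [3]. Worst-case bounds for the undamped method are given in [4], and linear convergence without restarts is studied in [5, 6].

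The closest result to ours is Akaike's theorem [7]: on a positive definite quadratic, steepest descent ends in a zigzag between two directions. These directions, the two alternating step lengths and the rate all depend on the starting point; see also [8–10]. Forsythe [8] conjectured an analogue for restarted conjugate gradients. Colbrook, Stepaniants and Townsend [11] recently showed that it holds for restart lengths up to three and fails beyond. These works concern iterations that carry no direction from one cycle to the next. In a different setting, Scieur and Pedregosa [12] showed, under conditions on the spectral density, that average-case optimal methods for quadratics tend to Polyak's heavy-ball method.

We prove an Akaike theorem for the damped method, which is never restarted, and we prove it for nonquadratic functions and inexact searches. Its conclusion is more rigid than Akaike's. Under the assumptions of Theorem 3, a run with vanishing errors whose gradients do not decay superlinearly satisfies
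$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\rho,\qquad \alpha_k\to\alpha_*,\qquad \beta_k\to\theta\rho^2, \tag{4}$$
where, for two eigenvalues $0\le a<b$ of the limiting Hessian,
$$\alpha_*a=(1-\rho)(1-\theta\rho),\qquad \alpha_*b=(1+\rho)(1+\theta\rho). \tag{5}$$
Since $x_{k+1}=x_k-\alpha_kg_k+(\alpha_k\beta_k/\alpha_{k-1})(x_k-x_{k-1})$, the method becomes a heavy-ball iteration with constant coefficients. Only finitely many limits are possible. This is false for steepest descent ($\theta=0$), while the undamped method ($\theta=1$) terminates on strictly convex quadratics.

For $a=0$, (5) gives $\alpha_*b=2(1+\theta)$, which is the stability boundary of the heavy-ball method. This "edge of stability" was observed for fixed step lengths in [13]. Effective flows for gradient methods near it are derived in [14, 15]. Here the line search itself selects the edge.

Section 2 gives the algorithm and the monotone quantity. Section 3 classifies the limits and shows when the extreme eigenvalues are selected. Section 4 treats narrow valleys and obtains the leading term of the iteration count on Rosenbrock's function. The accuracy thresholds in our theorems come from compactness and are not explicit.

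## 2. Algorithm

Throughout, $\theta\in(0,1)$ is fixed.

**Algorithm 1:**

Step 1. Choose $x_1$. Put $d_1=-g_1$ and $k=1$.

Step 2. Stop if $g_k=0$.

Step 3. Choose $\sigma_k\in[0,1/2]$ and $\alpha_k>0$ with
$$|g(x_k+\alpha_kd_k)^Td_k|\le-\sigma_kg_k^Td_k. \tag{6}$$

Step 4. Choose $\theta_k\in[0,1]$ and apply (2) with $\beta_{k+1}=\theta_k\|g_{k+1}\|^2/\|g_k\|^2$.

Step 5. Increase $k$ by one and return to Step 2.

Only the curvature half of the strong Wolfe conditions is required. We call $\delta_k=\max\{\sigma_k,|\theta_k-\theta|\}$ the *error* of iteration $k$. Define
$$u_k=\frac{g_k}{\|g_k\|},\quad w_k=-\frac{d_k}{\|g_k\|},\quad p_k=w_k-u_k,\quad r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\quad G_k=\int_0^1\nabla^2f(x_k+t\alpha_kd_k)\,dt.$$
The *state* is $s_k=(u_k,p_k)$. We have $p_1=0$ and
$$r_ku_{k+1}=u_k-\alpha_kG_kw_k,\qquad p_{k+1}=\theta_kr_kw_k. \tag{7}$$
If $g_{k+1}=0$, we let $u_{k+1}$ be any unit vector and $p_{k+1}=0$.

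Put $c_k=u_k^Tw_k=1+u_k^Tp_k$. Condition (6) reads $|r_ku_{k+1}^Tw_k|\le\sigma_kc_k$, so $|c_{k+1}-1|\le\sigma_kc_k$. By induction and (7),
$$0<c_k<2,\qquad |u_{k+1}^Tp_{k+1}|\le2\sigma_k,\qquad |\alpha_kw_k^TG_kw_k-c_k|\le\sigma_kc_k. \tag{8}$$

Formula (3) is the case $\theta_k=(\mu-\lambda)/(1+\mu+\mu c_k)$. With $\theta=(\mu-\lambda)/(1+2\mu)<1/2$, we get $\theta_1=\theta$ and $|\theta_k-\theta|\le\theta|c_k-1|\le\sigma_{k-1}$. Thus the method of [1] with Wolfe constant $\sigma\le 1/2$ has $\delta_k\le\sigma$. It has $\delta_k\to0$ whenever $\sigma_k\to0$.

Let $H$ be a symmetric matrix. A state is any pair $s=(u,p)$ with $\|u\|=1$, and we always write $w=u+p$. We call $s\to s'=(u',p')$ an *exact step* for $H$ if $u^Tp=0$, $w^THw>0$, and
$$\alpha=\frac1{w^THw},\quad z=u-\alpha Hw,\quad r=\|z\|,\qquad ru'=z,\quad p'=\theta rw.$$
In that case $z^Tw=0$ and $u'^Tp'=0$.

**Lemma 1** Take a sequence of single iterations, possibly from different runs on different functions. Suppose that along it $\delta_k\to0$, $G_k\to H$ and $s_k\to s$, where $u^Tp=0$ and $w^THw>0$. Then $\alpha_k\to\alpha$ and $r_k\to r$. The successors $s_{k+1}$ are bounded, and $s\to s'$ is an exact step for each of their limit points $s'$. If $r>0$, the successors converge.

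**Proof** We have $c_k\to1$, so (8) gives $\alpha_k\to1/(w^THw)$. Now pass to the limit in (7). ∎

Define
$$C(s)=-p^THw,\qquad \Lambda(s)=\frac{\max\{C(s),0\}}{\|p\|^{1-\theta}},$$
with $\Lambda(s)=0$ if $p=0$. Since $\Lambda(s)\le\|H\|\|w\|\|p\|^\theta$, the function $\Lambda$ is continuous in $(H,s)$. It plays the role of Akaike's increasing variance [7].

**Theorem 1** Every exact step satisfies
$$C(s')=\theta C(s)+\theta(1-\theta)\frac{r^2}{\alpha},\qquad \Lambda(s')\ge\Lambda(s). \tag{9}$$
If $\Lambda(s)>0$, then $r>0$. If $\Lambda(s')=\Lambda(s)>0$, then
$$\|p'\|=\|p\|,\qquad z\in\operatorname{span}\{u,p\},\qquad C(s')=C(s)=\theta r^2/\alpha. \tag{10}$$

**Proof** From $z^Tw=0$ and $u^Tp=0$ we get
$$u^Tz=-p^Tz=-\alpha C(s). \tag{11}$$
Using $Hw=(u-z)/\alpha$, we find
$$C(s')=-\theta w^THz-\theta^2r^2w^THw=-\frac{\theta}{\alpha}(u^Tz-r^2)-\frac{\theta^2r^2}{\alpha}.$$
With (11), this is the identity in (9).

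The inequality is trivial if $C(s)\le0$. Let $C(s)>0$. Then $p\ne0$, and $z\ne0$ by (11). The component of $u$ orthogonal to $w$ has length $\|p\|/\|w\|$. Since $z\perp w$, (11) and the Cauchy–Schwarz inequality give
$$\alpha C(s)\le r\|p\|/\|w\|,$$
with equality only if $z\in\operatorname{span}\{u,p\}$.

Put $q=\|p'\|/\|p\|=\theta r\|w\|/\|p\|$. The last inequality says $\theta r^2/\alpha\ge qC(s)$. By the weighted arithmetic–geometric mean inequality,
$$C(s')\ge\big(\theta+(1-\theta)q\big)C(s)\ge q^{1-\theta}C(s).$$
Hence $\Lambda(s')\ge\Lambda(s)$. Equality forces $q=1$ and equality in the Cauchy–Schwarz step, which gives (10). ∎

## 3. Convergence to a Heavy-Ball Iteration

Let $a<b$ be eigenvalues of $H$, and let $\alpha_*>0$ and $0<\rho<1/\theta$ solve (5). The associated *zigzag* $Z$ is the set of states with
$$u=u_a+u_b,\qquad w=\frac{u_a}{1-\theta\rho}+\frac{u_b}{1+\theta\rho},\qquad \|u_a\|^2=\frac{1-\theta\rho}2,\quad \|u_b\|^2=\frac{1+\theta\rho}2, \tag{12}$$
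where $Hu_a=au_a$ and $Hu_b=bu_b$.

On $Z$ we have $u^Tp=0$ and $\alpha_*Hw=(1-\rho)u_a+(1+\rho)u_b$. It follows that the exact step has $\alpha=\alpha_*$ and $r=\rho$, and that it replaces $u_b$ by $-u_b$ in (12). So $Z$ is invariant. With $\tau=\theta\rho$, we have $C=\theta\rho^2/\alpha_*$ and $\|p\|^2=\tau^2/(1-\tau^2)$ on $Z$. Hence
$$\Lambda|_Z=\frac{b-a}{2(1+\theta)}\,\tau^\theta(1-\tau^2)^{(1-\theta)/2}. \tag{13}$$

Eliminating $\alpha_*$ from (5) gives a quadratic equation for $\rho$. Thus $H$ has finitely many zigzags, and they are disjoint compact sets. If $a<0$, then $\rho>1$. Each pair $0\le a<b$ has exactly one zigzag, with
$$\rho=\frac{2}{\chi+\sqrt{\chi^2-4\theta}}\in(0,1],\qquad \chi=(1+\theta)\frac{b+a}{b-a}. \tag{14}$$

**Lemma 2** If $s\to s'\to s''$ are exact steps and $\Lambda(s'')=\Lambda(s)>0$, then $s$ belongs to a zigzag.

**Proof** Both steps satisfy (10). So the plane $\Pi=\operatorname{span}\{u,p\}$ equals $\operatorname{span}\{u',p'\}$, and it contains $Hw$ and $Hw'$. The vectors $w$ and $w'=u'+\theta rw$ are independent, so $\Pi$ is invariant under $H$.

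From $\|p\|=\|p'\|=\|p''\|$ we get $\theta r=\theta r'=\|p\|/\|w\|<1$ and $\|w\|^{-2}=1-\theta^2r^2$. The last part of (10) then gives $\alpha'=\alpha$. By (10) and (11),
$$\alpha u'^THw=u'^T(u-z)=-(1+\theta)r.$$
Expanding $\alpha w'^THw'=1$ now gives $\alpha u'^THu'=1+2\theta r^2+\theta^2r^2$. In the orthonormal basis $w/\|w\|,\,u'$ we therefore have
$$\alpha H|_\Pi=\begin{pmatrix}1-\theta^2r^2&-(1+\theta)r\sqrt{1-\theta^2r^2}\\-(1+\theta)r\sqrt{1-\theta^2r^2}&1+2\theta r^2+\theta^2r^2\end{pmatrix}.$$
The trace is $2+2\theta r^2$ and the determinant is $(1-r^2)(1-\theta^2r^2)$. Hence the eigenvalues $a<b$ of $H|_\Pi$ satisfy (5) with $\rho=r$ and $\alpha_*=\alpha$.

On $\Pi$ put $J=\big((1+\theta r^2)I-\alpha H\big)/\big((1+\theta)r\big)$. It equals $1$ on the eigenvector for $a$ and $-1$ on the eigenvector for $b$. The first column of the matrix says $\alpha Hw=(1-\theta^2r^2)w-(1+\theta)ru'$. Consequently
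$$Jw=u'+\theta rw,\qquad u=ru'+\alpha Hw=w-\theta rJw.$$
This is the formula for $w$ in (12). The two norms in (12) follow from $\|u\|^2=u^Tw=1$. ∎

If $H\succeq0$ is not a multiple of $I$, let $Z(H)$ be the zigzag of its smallest and largest eigenvalues. Let $\Lambda_*(H)$ and $\alpha_*(H)$ be the values of $\Lambda$ and $\alpha_*$ on $Z(H)$.

**Lemma 3** Let $H\succeq0$ not be a multiple of $I$.

(1) If $\Lambda(s)\ge c>0$, then $\|p\|^{1-\theta}\le\|H\|/(4c)$ and $w^THw>0$.

(2) If $u^Tp=0$, then $\Lambda(s)\le\Lambda_*(H)$, with equality only on $Z(H)$.

**Proof** (1) We have $u^THu=(w+p)^TH(w+p)+4C(s)$, so $C(s)\le\|H\|/4$. Also $C(s)>0$ implies $Hw\ne0$, and hence $w^THw>0$.

(2) By (1), $\Lambda$ attains its maximum on $\{u^Tp=0\}$, and two exact steps can be taken from a maximizer. By Theorem 1 and Lemma 2, the maximizer lies in a zigzag.

The logarithmic derivative of $\tau^\theta(1-\tau^2)^{(1-\theta)/2}$ is $(\theta-\tau^2)/(\tau(1-\tau^2))$, which is positive for $0<\tau\le\theta$. Also $\rho$ in (14) decreases as $a/b$ increases. So if $a,b$ are the extreme eigenvalues, the zigzag $Z'$ of another pair $a'<b'$ satisfies
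$$\Lambda|_{Z'}\le\frac{b'-a'}{b-a}\,\Lambda_*(H)<\Lambda_*(H). \tag{15}$$
This proves (2). ∎

We first settle the quadratic case for every starting point. We allow $a=0$, where $f$ is unbounded below, because that case is needed later.

**Theorem 2** Let $f$ be quadratic with Hessian $H\succeq0$, let $\delta_k\equiv0$, and suppose that $g_1\ne0$ is not an eigenvector of $H$. Let $a<b$ be the smallest and largest eigenvalues whose eigenspaces are not orthogonal to $g_1$. Then Algorithm 1 is well defined and never stops. The states approach the zigzag of $a,b$, and (4) holds.

**Proof** Restrict $H$ to the Krylov space of $g_1$. Its eigenvalues are then simple, and $a,b$ are the extreme ones.

The first step has $r_1>0$, so $\Lambda(s_2)>0$ by (9). By Theorem 1 and Lemma 3, all later steps exist, and the states stay in a compact set on which the step map is continuous. The sequence $\Lambda(s_k)$ increases to a limit, so every limit point of $s_k$ lies in a zigzag by Lemma 2. The zigzags are finitely many disjoint compact invariant sets. Hence $s_k$ approaches just one of them, say that of $a'<b'$, and $\alpha_k,r_k$ converge to its constants. It remains to show that $a'=a$ and $b'=b$.

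*The extreme components cannot decay too fast.* Let $\nu\in\{a,b\}$ have unit eigenvector $e$, and let $B$ be the pseudoinverse of $H-\nu I$. For vectors $x,y$ put
$$m(x,y)=(e^Tx)y-(e^Ty)x,$$
$$Q(x,y)=(e^Tx)^2\|y\|^2+\nu\,m(x,y)^TB\,m(x,y),\qquad D(x,y)=(e^Tx)(e^Ty)-Q(x,y).$$
The form of $D$ is modeled on the integrals of the discrete Neumann system [17].

In an exact step write $\xi=e^Tu$, $\omega=e^Tw$ and $m=m(u,p)=m(u,w)$. Then
$$e^Tz=\xi-\alpha\nu\omega,\qquad m(z,w)=m+\alpha\omega(H-\nu I)w,\qquad m^Te=0,\qquad m^Tw=\xi\|w\|^2-\omega.$$
Therefore
$$m(z,w)^TB\,m(z,w)=m^TBm+2\alpha\omega\xi\|w\|^2-\alpha\omega^2-\alpha^2\nu\omega^2\|w\|^2.$$
Since $\|w\|^2=1+\|p\|^2$, this gives $Q(z,w)=Q(u,p)+\xi^2-\alpha\nu\omega^2$. The product $(e^Tz)(e^Tw)$ differs from $(e^Tu)(e^Tp)$ by the same amount. So $D(z,w)=D(u,p)$. By homogeneity,
$$D(s')=\theta D(s)+\theta(1-\theta)Q(z,w). \tag{16}$$

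If $\nu=a$, then $\nu B\succeq0$, so $Q(z,w)\ge(e^Tz)^2\|w\|^2$. This bound is positive at the first step, because $\xi\neq0$ and $\alpha_1a<1$.

If $\nu=b$, then $-\nu B\succeq I$ on $e^\perp$. Since $\|m(z,w)\|^2=(e^Tz)^2\|w\|^2+\omega^2r^2$, we get $Q(z,w)\le-\omega^2r^2$. This bound is negative at the first step.

As $D(s_1)=0$, (16) yields in both cases $|D(s_k)|\ge c\theta^k$ for $k\ge2$ and some $c>0$. Put $v_k=(e^Tu_k,e^Tp_k)^T$. The states are bounded, so $|D(s_k)|=O(\|v_k\|^2)$. Hence, for some $c'>0$,
$$\|v_k\|\ge c'\theta^{k/2}. \tag{17}$$

*The limiting pair is extreme.* We have $v_{k+1}=M_kv_k$, where
$$M_k=\begin{pmatrix}(1-\alpha_k\nu)/r_k&-\alpha_k\nu/r_k\\ \theta r_k&\theta r_k\end{pmatrix}.$$
These matrices converge to a matrix $M$ with determinant $\theta$. Its trace is affine in $\nu$. By (5), the trace equals $1+\theta$ at $\nu=a'$ and $-(1+\theta)$ at $\nu=b'$.

Suppose $\nu\notin[a',b']$. Then $M$ has real eigenvalues with $|t_1|>1$ and $|t_2|<\theta$. Let $(X_k,Y_k)$ be the coordinates of $v_k$ in the corresponding eigenbasis. If $|X_k|\ge|Y_k|$ for a sufficiently large $k$, this inequality persists and $|X_k|$ grows geometrically, which is impossible. So $|X_k|<|Y_k|$ for all large $k$. Then $|Y_{k+1}|\le\theta|Y_k|$ eventually, and $\|v_k\|=O(\theta^k)$. This contradicts (17). ∎

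We now turn to general functions.

**Assumption A**

(1) The run is infinite and $x_k\to x^*$. Write $H=\nabla^2f(x^*)$.

(2) For some $\kappa>0$,
$$\liminf_{k\to\infty}\frac{(g_{k+1}-g_k)^T(x_{k+1}-x_k)}{\|x_{k+1}-x_k\|^2}\ge\kappa.$$

The quotient in (2) equals $w_k^TG_kw_k/\|w_k\|^2$. So (2) is automatic if $H$ is positive definite. In general $H$ may be singular or indefinite.

**Theorem 3** Let Assumption A hold.

(1) If $\delta_k\to0$, then one of the following holds:

- (a) $\|g_{k+1}\|/\|g_k\|\to0$;
- (b) there are eigenvalues $0\le a<b$ of $H$, with zigzag $Z$, such that $\operatorname{dist}(s_k,Z)\to0$ and (4) holds.

(2) For every $\eta>0$ there is $\delta>0$, depending only on $\eta,\theta,H,\kappa$, with the following property. If $\limsup\delta_k\le\delta$, then either $\limsup r_k\le\eta$, or there is a pair $0\le a<b$ of eigenvalues for which
$$\limsup_{k\to\infty}\big(\operatorname{dist}(s_k,Z)+|r_k-\rho|+|\alpha_k-\alpha_*|+|\beta_k-\theta\rho^2|\big)\le\eta.$$

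**Proof** There are finitely many alternatives, so (2) implies (1). Suppose that (2) fails for some $\eta$. For each $j$ choose a violating run with $\limsup_k\delta_k\le1/j$. Below, $j$ is large, and we freely discard an initial segment of each run.

*Compactness.* By (8), $\alpha_kw_k^TG_kw_k<3$. So (7) gives, for large $k$,
$$\|p_{k+1}\|\le\theta_k\big(\|w_k\|+\alpha_k\|G_k\|\|w_k\|^2\big)\le\frac{1+\theta}2\Big(1+\|p_k\|+\frac{6(\|H\|+1)}{\kappa}\Big).$$
We may therefore assume $\|p_k\|\le K$, with $K$ independent of $j$. We may also assume that $\delta_k$, $|u_k^Tp_k|$ and $\|G_k-H\|$ are at most $4/j$. Since $\|w_k\|\ge c_k\ge1/2$, we may further assume $w_k^TG_kw_k\ge\kappa/8$, and then $\alpha_k\le24/\kappa$. Lemma 1 now gives the following fact.

(∗) If three consecutive states are chosen from each of infinitely many of the runs, then along a subsequence they converge to exact steps $s\to s'\to s''$ for $H$. The corresponding values of $\alpha_k$ and $r_k$ converge too.

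*The values of Λ cannot oscillate.* This step follows the standard use of Lyapunov functions for pseudotrajectories [16]. Let $\ell_j$ and $L_j$ be the lower and upper limits of $\Lambda(s_k)$ in run $j$. Pass to a subsequence with $\ell_j\to\ell$ and $L_j\to L$.

Suppose $\ell<L$. Choose $\ell<c'<c<L$ such that $c$ is not the value of $\Lambda$ on any zigzag. For large $j$ and all $k$,
$$\Lambda(s_k)\ge c\quad\Longrightarrow\quad\Lambda(s_{k+1})\ge c'\ \text{ and }\ \Lambda(s_{k+2})\ge c. \tag{18}$$
Otherwise (∗) gives exact steps with $\Lambda(s)\ge c$ and either $\Lambda(s')\le c'$ or $\Lambda(s'')\le c$. The first case contradicts Theorem 1. The second forces $\Lambda(s)=\Lambda(s'')=c$, which contradicts Lemma 2 and the choice of $c$.

Since $L_j>c$, (18) implies $\ell_j\ge c'$, a contradiction. So $\ell=L$. After discarding further segments, $\sup_k|\Lambda(s_k)-\ell|\to0$ as $j\to\infty$.

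*The case $\ell=0$.* By (∗) and (9),
$$C(s_{k+1})=\theta C(s_k)+\theta(1-\theta)r_k^2/\alpha_k+o(1)$$
as $j\to\infty$, uniformly in $k$. Hence $\liminf_kC(s_k)\ge-o(1)$. On the other hand, $C(s_k)\le K^{1-\theta}\Lambda(s_k)=o(1)$. The same identity then gives $\limsup_kr_k^2/\alpha_k=o(1)$. As $\alpha_k\le24/\kappa$, the first alternative holds for large $j$. This is a contradiction.

*The case $\ell>0$.* By (∗) and Lemma 2, the distance from $s_k$ to the union of the zigzags tends to zero as $j\to\infty$, uniformly in $k$. By (∗) and invariance, consecutive states are near the same zigzag. So each run stays near one zigzag $Z$, and we may take $Z$ independent of $j$. Again by (∗),
$$\sup_k\big(|\alpha_k-\alpha_*|+|r_k-\rho|+|\beta_{k+1}-\theta\rho^2|\big)\to0.$$
For large $j$ we have $\|x_{k+1}-x_k\|\ge\alpha_*\|g_k\|/4$, so $g_k\to0$. This excludes $\rho>1$, and hence $a\ge0$. The second alternative holds for large $j$, which is again a contradiction. ∎

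No summability of the errors is needed, and the Hessian need only be continuous.

In case (b), if $a$ and $b$ are simple, then $Z$ has four points, and both $u_{2k}$ and $u_{2k+1}$ converge. If $H$ is positive definite, case (b) also gives
$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to\rho,\qquad \frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}\to\rho^2,$$
because $\|H^{-1}u\|$ and $u^TH^{-1}u$ are constant on $Z$.

We next show that the extreme zigzag captures the iteration, even when the Hessian drifts.

**Lemma 4** Let $\mathcal H$ be a compact set of positive semidefinite matrices, none a multiple of $I$. Assume that the smallest and the largest eigenvalue each have constant multiplicity on $\mathcal H$. Let $\bar H\in\mathcal H$, and let $\bar u$ be a unit vector orthogonal to neither extreme eigenspace of $\bar H$.

There is $K\ge1$ such that, for every $\eta>0$, there are $\delta>0$ and $k_0$ with the following property. Let $N\ge1$. Suppose that a run and matrices $H_1,\dots,H_N\in\mathcal H$ satisfy $\|u_1-\bar u\|\le\delta$, $\|H_1-\bar H\|\le\delta$ and
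$$\delta_k,\ \|G_k-H_k\|,\ \|H_{k+1}-H_k\|\le\delta\qquad(k<N).$$
Then
$$\|w_k\|\le K,\quad w_k^TH_kw_k\ge1/K\quad(k\le N),\qquad 1/K\le r_k\le K\quad(k<N), \tag{19}$$
$$\operatorname{dist}(s_k,Z(H_k))\le\eta\quad(k_0\le k\le N),\qquad|\alpha_k-\alpha_*(H_k)|\le\eta\quad(k_0\le k<N). \tag{20}$$

**Proof** Put $R(H,s)=\Lambda(s)/\Lambda_*(H)$, with $\Lambda$ formed from $H$, and write $R_k=R(H_k,s_k)$. On $\mathcal H$, each extreme eigenvalue is uniformly separated from the rest of the spectrum. Thus $Z(H)$ depends continuously on $H$. By (15), there is $c_0<1$ such that $R\le c_0$ on all other zigzags.

Let $\eta'>0$. By Lemma 3 and compactness, there is $c\in(\max\{c_0,1/2\},1)$ with the following property. If $R(H,s)\ge2c-1$ and $|u^Tp|$ is small enough, then $\operatorname{dist}(s,Z(H))\le\eta'$.

For small $\delta$, the inequality $R_k\ge c$ implies $R_{k+1}\ge2c-1$ and $R_{k+2}\ge c$, as far as these indices are at most $N$. Indeed, take counterexamples with $\delta\to0$. By Lemma 3(1) and (8), a subsequence of $(H_k,s_k)$ converges to some $(H,s)$ with $R(H,s)\ge c$, $u^Tp=0$ and $w^THw>0$. By Lemma 1, the following states converge to the exact successors of $s$. As in (18), this contradicts Theorem 1 or Lemma 2.

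By Theorem 2, the exact orbit of $(\bar u,0)$ for $\bar H$ has $R>c$ at some index $k_0$. By Lemma 1, the run is as close as we wish to this orbit up to index $k_0$ when $\delta$ is small. So $R_{k_0}\ge c$ if $N\ge k_0$. It follows that $\operatorname{dist}(s_k,Z(H_k))\le\eta'$ for $k_0\le k\le N$.

Choose $K$ so that (19) holds with a margin on the whole exact orbit and on all the sets $Z(H)$. This choice does not depend on $\eta$. Taking first $\eta'$ and then $\delta$ small, Lemma 1 and compactness give (19) and (20). ∎

On a nonconvex function, (6) permits jumps to remote stationary points of the search line. Let $\bar\alpha_k$ be the first positive zero of $t\mapsto g(x_k+td_k)^Td_k$. We call the line search *local* if $\alpha_k\le2\bar\alpha_k$ for all $k$.

**Lemma 5** Let the search be local, $\|w_k\|\le K$ and $w_k^TH_kw_k\ge1/K$. Suppose that $\|\nabla^2f-H_k\|\le\delta\le1/(2K^3)$ on the closed ball of radius $8K^2\|g_k\|$ about $x_k$. Then $\alpha_k\le8K$, the point $x_{k+1}$ lies in this ball, and $\|G_k-H_k\|\le\delta$.

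**Proof** For $0\le t\le8K$ the point $x_k+td_k$ lies in the ball, and $g(x_k+td_k)^Td_k\ge\|g_k\|^2(-2+t/(2K))$. Hence $\bar\alpha_k\le4K$. ∎

**Theorem 4** Let $x^*$ be a local minimizer and an isolated stationary point of $f$. Suppose that $H=\nabla^2f(x^*)$ has extreme eigenvalues $0\le a<b$. Let $\bar u$ be a unit vector orthogonal to neither of their eigenspaces. There is $\delta>0$ such that every run with local searches and
$$\|x_1-x^*\|\le\delta,\qquad\|u_1-\bar u\|\le\delta,\qquad\delta_k\le\delta,\qquad\delta_k\to0$$
converges to $x^*$ and satisfies (4) with this pair $a,b$. In particular, for local searches with $\delta_k\equiv0$:

(1) If $a>0$, the conclusion holds for a set of starting points of Lebesgue density one at $x^*$.

(2) If $a=0$, every neighborhood of $x^*$ contains a nonempty open set of starting points for which
$$\alpha_k\to\frac{2(1+\theta)}b,\qquad\beta_k\to\theta,\qquad\frac{\|g_{k+1}\|}{\|g_k\|}\to1.$$

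**Proof** Apply Lemma 4 with $\mathcal H=\{H\}$ and with $\eta$ smaller than the distance from $Z(H)$ to any other zigzag. Reduce $\delta$ so that $\delta\le1/(100K^3)$.

Choose a closed ball $\mathcal B$ of radius $2\varrho$ about $x^*$ on which $\|\nabla^2f-H\|\le\delta$, and in which $x^*$ is the only stationary point and the only minimizer. Let $V=\{x\in\mathcal B:f(x)\le f(x^*)+\gamma\}$. Take $\gamma>0$ so small that $\|x-x^*\|\le\varrho$ and $8K^2\|g(x)\|\le\varrho$ on $V$. Requiring $x_1$ to be close enough to $x^*$ gives $x_1\in V$.

Suppose that $x_k\in V$ and that the hypotheses of Lemma 4 hold with $N=k$. By Lemma 5, $x_{k+1}\in\mathcal B$, and these hypotheses hold with $N=k+1$. Taylor's theorem and (8) give, for some point $\tilde x$ of the step,
$$f(x_k)-f(x_{k+1})=\alpha_k\|g_k\|^2\Big(c_k-\frac{\alpha_k}2w_k^T\nabla^2f(\tilde x)w_k\Big)\ge\alpha_k\|g_k\|^2\Big(\frac{c_k}4-8K^3\delta\Big)\ge\frac{\alpha_k}8\|g_k\|^2.$$
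So $x_{k+1}\in V$, and the induction continues. By (19) the run never stops. By (8) and (19), $\alpha_k$ is bounded away from zero. Hence $g_k\to0$ and $x_k\to x^*$.

The bounds (19) and $\|G_k-H\|\le\delta$ give Assumption A(2). The bound $r_k\ge1/K$ excludes case (a) of Theorem 3. By (20), the zigzag in case (b) is $Z(H)$.

(1) As $t\downarrow0$, the direction of $g(x^*+tv)$ tends to that of $Hv$, uniformly over unit vectors $v$. The vectors $v$ for which $Hv/\|Hv\|$ is not an admissible $\bar u$ lie in two proper subspaces. Any compact set of admissible $\bar u$ is covered by finitely many of the neighborhoods just constructed. This proves the density statement.

(2) As $t\downarrow0$, a minimizer of $f(x)-t\bar u^Tx$ over $\mathcal B$ tends to $x^*$. For small $t$ it is an interior point, so $g=t\bar u$ there. All points close enough to it satisfy the hypotheses. Finally, $a=0$ gives $\rho=1$ in (14). ∎

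## 4. Efficiency in Narrow Valleys

The preceding theorems describe the end of a run. Lemma 4 also describes the passage along a curved valley. We use the scaling $f=\varphi+\varepsilon\psi$ with small $\varepsilon>0$; compare the perturbative analysis of fixed-step gradient descent in [15].

**Assumption B**

(1) The functions $\varphi,\psi$ are smooth, and $\Gamma\subset R^n$ is a smooth embedded submanifold with $0<\dim\Gamma<n$.

(2) For $y\in\Gamma$ we have $\nabla\varphi(y)=0$. The matrix $H(y)=\nabla^2\varphi(y)$ is positive semidefinite, and its kernel is the tangent space $T_y\Gamma$.

(3) The largest eigenvalue $b(y)$ of $H(y)$ has constant multiplicity on $\Gamma$.

Let $P(y)$ be the orthogonal projection onto $T_y\Gamma$.

**Theorem 5** Let Assumption B hold, and let $y:[0,T]\to\Gamma$ solve
$$\dot y=-h(y)P(y)\nabla\psi(y),\qquad h(y)=\frac{2(1+\theta)}{(1-\theta)\,b(y)}. \tag{21}$$
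Fix $\xi\in R^n$. Suppose that $v=H(y(0))\xi+\nabla\psi(y(0))$ is orthogonal neither to $T_{y(0)}\Gamma$ nor to the eigenspace of $b(y(0))$.

For every $\eta_0>0$ there is $\delta>0$ with the following property. If $0<\varepsilon\le\delta$, then every run on $\varphi+\varepsilon\psi$ from $x_1=y(0)+\varepsilon\xi$, with local searches and $\delta_k\le\delta$, satisfies
$$\|x_k-y(\varepsilon k)\|\le\eta_0\qquad(1\le k\le T/\varepsilon).$$

**Proof** Choose compact neighborhoods $W'$ and $W$ of the curve in $\Gamma$, with $W'$ in the interior of $W$. Let $E=\max_W\|\nabla\psi\|$. Let $\kappa>0$ be a lower bound for the positive eigenvalues of $H$ on $W$.

Write $x_k=y_k+q_k$, where $y_k$ is the projection of $x_k$ onto $\Gamma$ in a tubular neighborhood and $q_k$ is normal to $\Gamma$. Put $H_k=H(y_k)$ and $P_k=P(y_k)$. If $y_k\in W$ and $q_k=O(\varepsilon)$, Taylor's theorem gives
$$g_k=H_kq_k+\varepsilon\nabla\psi(y_k)+O(\varepsilon^2),\qquad P_kg_k=\varepsilon P_k\nabla\psi(y_k)+O(\varepsilon^2). \tag{22}$$

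Apply Lemma 4 with $\mathcal H=H(W)$, $\bar H=H(y(0))$ and $\bar u=v/\|v\|$. Note that $g_1=\varepsilon v+O(\varepsilon^2)$. On $Z(H(y))$ we have $\rho=1$, so (5) and (12) give
$$\|P(y)u\|^2=\frac{1-\theta}2,\qquad\alpha_*P(y)w=h(y)P(y)u. \tag{23}$$
Put $\gamma=\sqrt{1-\theta}/2$. Take $\eta$ in Lemma 4 so small that (20) implies $\|P_ku_k\|\ge\gamma$. Set
$$A=\max\{K^{k_0}(\|v\|+1),\,(E+1)/\gamma\},\qquad A'=(A+E+1)/\kappa.$$
The constants in the $O$-terms below may depend on $\eta$, but not on $k$ or $\varepsilon$.

*The iterates stay in the valley.* We claim that for small $\varepsilon$, up to and including the first index with $y_k\notin W'$, Lemma 4 applies and
$$\|g_k\|\le A\varepsilon,\qquad\|q_k\|\le A'\varepsilon. \tag{24}$$
For $k=1$ this follows from $q_1=O(\varepsilon)$, the expansion of $g_1$ and (22).

Assume the claim up to $k$, with $y_k\in W'$. On the ball of Lemma 5 we have $\nabla^2f=H_k+O(\varepsilon)$. So $x_{k+1}-x_k=O(\varepsilon)$ and $y_{k+1}\in W$. Moreover $q_{k+1}$, $G_k-H_k$ and $H_{k+1}-H_k$ are all $O(\varepsilon)$. Thus Lemma 4 and (22) apply at $k+1$.

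If $k+1<k_0$, then (19) gives $\|g_{k+1}\|\le K^{k_0}\|g_1\|\le A\varepsilon$. If $k+1\ge k_0$, then (20) and (22) give
$$\gamma\|g_{k+1}\|\le\|P_{k+1}g_{k+1}\|\le(E+1)\varepsilon. \tag{25}$$
In either case (22) yields $\kappa\|q_{k+1}\|\le(A+E+1)\varepsilon$. This proves the claim.

*The motion along the valley.* The derivative of the projection onto $\Gamma$ at $y_k$ is $P_k$. Hence
$$y_{k+1}-y_k=-\alpha_k\|g_k\|P_kw_k+O(\varepsilon^2).$$
For $k\ge k_0$, we combine this with (20), (22), (23) and (25) to obtain
$$\|y_{k+1}-y_k+\varepsilon h(y_k)P_k\nabla\psi(y_k)\|\le K_1\eta\varepsilon+O(\varepsilon^2),$$
where $K_1$ is independent of $\eta$. The first $k_0$ steps move the point by $O(\varepsilon)$.

The vector field in (21) is Lipschitz on $W$. The discrete Gronwall inequality therefore gives
$$\|y_k-y(\varepsilon k)\|\le K_2\eta+O(\varepsilon)$$
for $k\le T/\varepsilon$, up to and including the first exit from $W'$. Here $K_2$ is independent of $\eta$. Choose first $\eta$ and then $\varepsilon$ small. Then no exit occurs, and (24) completes the proof. ∎

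The line search tolerance in Theorem 5 need not shrink with $\varepsilon$. So the theorem covers the method of [1] with local searches and a small fixed Wolfe constant.

Consider Rosenbrock's function $S(x^{(2)}-(x^{(1)})^2)^2+(1-x^{(1)})^2$, which for $S=100$ is the first test problem in [1]. Dividing by $S$ does not change the admissible iterates, so we take $\varepsilon=1/S$. On the parabola $(t,t^2)$ we have $b=2(1+4t^2)$, and (21) becomes
$$\dot t=\frac{2(1+\theta)}{1-\theta}\,\frac{1-t}{(1+4t^2)^2}.$$
Start at $(t_0,t_0^2)$, where $t_0\ne0$ and $t_0<t_1<1$. The condition on $v$ then holds with $\xi=0$. Let $N$ be the first index at which the first coordinate is at least $t_1$. For local searches, Theorem 5 gives
$$\frac NS\to\frac{1-\theta}{2(1+\theta)}\int_{t_0}^{t_1}\frac{(1+4t^2)^2}{1-t}\,dt$$
as $S\to\infty$ and $\sup_k\delta_k\to0$, at any relative speed.

The experiments in [1] use $\lambda=0.2$ and $\mu=0.5$, so $\theta=0.15$. Table 1 evaluates the limits (4) for this value. Its entries come from (5) and (14), not from experiments. We do not claim that the Wolfe constant $0.1$ used in [1] is below our thresholds.

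**Table 1.** Limits for θ = 0.15

| $b/a$ | $\lim\Vert g_{k+1}\Vert/\Vert g_k\Vert$ | $\lim b\alpha_k$ | $\lim\beta_k$ |
|---|---|---|---|
| 10 | 0.776 | 1.982 | 0.090 |
| 100 | 0.974 | 2.262 | 0.142 |
| 1000 | 0.997 | 2.296 | 0.149 |
| ∞ | 1 | 2.3 | 0.15 |
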